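# Security in the Gaussian Interference Channel: Receivers That Deviate from Their Reported Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-user Gaussian interference channel with confidential messages, aligned jamming is tuned to gains measured by the very receiver from which a message must be hidden. We ask what can be guaranteed if that receiver can change its cross gain, adaptively, by a fraction $\eta$ of the reported value. Decoding is required at the reported gains, and secrecy under every such deviation. We show that every family of codes attaining the optimal $2/3$ sum secure degrees of freedom (s.d.o.f.) can be broken: an arbitrarily small constant deviation reveals asymptotically all of the unintended message. Nevertheless, if the cross ratio of the gains is irrational, the best s.d.o.f. tends to $2/3$ as $\eta\to0$. For almost all gains and small $\eta$, the loss lies between $\eta^{63}$ and $\eta^{1/2-o(1)}$. Our scheme jams a deviating receiver with its own message. If the receiver knows that message, at most $1/2$ is achievable. For $K>2$ users and almost all gains, the limit as $\eta\to0$ is $K(K-1)/(2K-1)$.

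## I. Introduction

Structured jamming lets confidential messages cross a Gaussian interference channel at rates that grow with $\log(SNR)$. Xie and Ulukus showed that, for almost all gains, the sum s.d.o.f. is $2/3$ for two users [2] and $K(K-1)/(2K-1)$ for $K$ users [3]. Babaheidarian, Salimi and Papadimitratos [1] proposed a nested lattice scheme for finite SNR, and Chen [4] found the generalized s.d.o.f. of the symmetric two-user channel.

These schemes trust the eavesdropper in one respect. In [1], transmitter 1 hides the message of user 2 from receiver 1 by multiplying its jamming codeword by $h_{21}/h_{11}$. This ratio is measured by receiver 1, which may misstate it or move its antenna afterwards. Is the optimal s.d.o.f. compatible with secrecy at *every* true gain close to the reported one?

The closest work we know concerns external eavesdroppers. Blind cooperative jamming [5], [6] handles almost every value of the eavesdropper's gains. For the interference channel it gives $(K-1)/2$ s.d.o.f., which is optimal in that model [6]. He and Yener [7] require secrecy for every sequence of gains, but their positive s.d.o.f. needs more antennas than the eavesdropper has. Here all nodes have one antenna, secrecy holds under all adaptive deviations in an interval, and the s.d.o.f. exceeds $(K-1)/2$ when the interval is small.

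Our scheme makes the jamming signals and the receiver's own message together fill its signal space under every deviation. To make the loss polynomial, we chain the two users' digits in a mixed-radix expansion with distinct prime bases. The attack makes the cross ratio rational, in the spirit of Etkin and Ordentlich [8].

Section II defines the model and Section III states the results. Sections IV and V contain the scheme and the converse proofs. Section VI treats $K>2$ users, and Section VII concludes.

## II. Problem Statement

The reported gains are fixed nonzero real numbers. At these gains the outputs are
$$\mathbf y_1=h_{11}\mathbf x_1+h_{21}\mathbf x_2+\mathbf z_1,\qquad \mathbf y_2=h_{22}\mathbf x_2+h_{12}\mathbf x_1+\mathbf z_2 .$$
Vectors have length $N$, the noise is i.i.d. standard Gaussian, and $\|\mathbf x_\ell\|^2\le NP$. Transmitter $\ell$ encodes an independent uniform message $W_\ell$ of rate $R_\ell$, using private randomness. Logarithms are to base 2, and $[Q]=\{0,\dots,Q-1\}$.

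**Definition 1 (Deviation).** Let $0<\eta\le1/2$. In an *$\eta$-deviation*, receiver $\ell$ observes
$$\tilde y_\ell(t)=h_{\ell\ell}x_\ell(t)+\rho(t)h_{j\ell}x_j(t)+z_\ell(t),\qquad j\ne\ell .$$
It knows the code and chooses $\rho(t)\in[1-\eta,1+\eta]$ as a function of its past outputs and of private randomness $\omega$. An *informed* receiver also knows $W_\ell$ in advance.

**Definition 2 (Achievable secure rates).** A pair $(R_1,R_2)$ is *$\eta$-achievable* if there are codes such that, as $N\to\infty$, each $W_\ell$ is decoded from $\mathbf y_\ell$ with vanishing error probability and
$$\sup\tfrac1N I(W_j;\tilde{\mathbf y}_\ell\mid\omega)\to0,\qquad j\neq\ell. \tag{1}$$
The supremum is over all $\eta$-deviations. Let $d(\eta)$ be the upper limit, as $P\to\infty$, of the supremum of $(R_1+R_2)/(\frac12\log P)$. Define $d^*(\eta)$ likewise for informed receivers, with $W_\ell$ added to the conditioning in (1).

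Allowing only $\rho\equiv1$ gives the *ordinary* model of [1], [2]. Define the cross ratio
$$\lambda=\frac{h_{11}h_{22}}{h_{12}h_{21}},$$
and let $q=q(\eta)$ be the least denominator of a fraction in the interval $\{\rho/\lambda:|\rho-1|\le\eta\}$. If $\lambda$ is irrational, then $q\to\infty$ as $\eta\to0$.

## III. Main Results

**Theorem 1.**

(a) For all gains and all $\eta>0$, $d(\eta)<2/3$.

(b) If $\lambda$ is irrational, then $\lim_{\eta\to0}d(\eta)=2/3$.

(c) If $\lambda$ is transcendental, there are constants $c_1,c_2>0$ such that, for all sufficiently small $\eta$,
$$c_1q^{-125}\le\frac23-d(\eta)\le c_2\frac{\log q}{q}.$$

**Corollary 1.** For almost all gains, $\eta^{63}\le\frac23-d(\eta)\le\eta^{1/2-o(1)}$ as $\eta\to0$.

Indeed, almost every $1/\lambda$ is transcendental with irrationality exponent 2. The definition of this exponent gives $q\ge\eta^{-1/2+o(1)}$, and the continued fraction convergents give the reverse bound.

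The next theorem describes the attack at finite SNR.

**Theorem 2.** Let $\rho=\lambda p/q\in[1-\eta,1+\eta]$ with $p$ an integer, and let receiver 2 use the constant factor $\rho$. Consider any codes achieving $(R_1,R_2)$ in the ordinary model at power $P\ge2$, and put $\Delta=\frac13\log P-R_1-R_2$. For every integer $J\ge1$,
$$\liminf_{N\to\infty}\frac1N I(W_1;\tilde{\mathbf y}_2)\ge R_1-2^J(\Delta+c)-(20\log q+c)\Big(\frac{\log P}{J}+c\Big), \tag{2}$$
where $c$ depends only on the gains.

Letting $P\to\infty$ and then $J\to\infty$ gives the following.

**Corollary 2.** Every family of ordinary codes with sum s.d.o.f. $2/3$ leaks $W_1$ at rate $R_1-o(\log P)$ under this deviation, which depends neither on the codes nor on $P$.

**Theorem 3.** For all gains and all $\eta>0$, $d^*(\eta)\le1/2$. If $\lambda$ is irrational, then $\lim_{\eta\to0}d^*(\eta)=1/2$.

**Remark 1.** The security analysis in [1] gives each receiver its own message codeword. This costs nothing at the reported gains, where the receiver decodes that codeword anyway. By Theorems 1 and 3, for irrational $\lambda$ it costs at least $1/6$ s.d.o.f. in the limit of small deviations.

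## IV. Achievability Scheme

We describe the scheme for any number $K\ge2$ of users. Receiver $\ell$ then chooses a separate factor $\rho_j(t)$ for each cross link, and (1) is imposed on the tuple $(W_j)_{j\ne\ell}$.

User $k$ has a finite message alphabet $\mathcal V_k\subset\mathbb R$ and a finite jamming alphabet $\mathcal U_k\subset\mathbb R$. It is *active* if $|\mathcal V_k|>1$. Put
$$\phi_{\ell,\rho}=h_{\ell\ell}(v_\ell+u_\ell)+\sum_{j\ne\ell}\rho_jh_{j\ell}(v_j+u_j),\qquad \Omega_\ell=\mathcal V_\ell\times\prod_{j=1}^K\mathcal U_j .$$

**Proposition 1.** Suppose that $\Lambda$ and $\gamma$ satisfy the following for every $\ell$.

- **(D)** If user $\ell$ is active, then $\phi_{\ell,1}$ determines $v_\ell$ and takes at most $2^\Lambda$ values.
- **(S)** If another user is active, then $|\Omega_\ell|\le2^\Lambda$. Moreover, for all $\rho\in[1-\eta,1+\eta]^{K-1}$ and fixed $(v_j)_{j\ne\ell}$, the map $\phi_{\ell,\rho}$ on $\Omega_\ell$ is at most $2^{\gamma-\Lambda}|\Omega_\ell|$-to-one.

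If $\log|\mathcal V_k|>2\gamma$ for each active user, then
$$d(\eta)\ge\sum_{k\text{ active}}\frac{\log|\mathcal V_k|-2\gamma}{\Lambda}. \tag{3}$$

Subsections A–D prove this proposition, and Subsection E supplies the alphabets.

### A. Codebook construction

We pack $n$ letters into one real symbol. For fixed gains this can be done with self-similar inputs [9], [10]. We need one packing that works for a continuum of gains, and obtain it by adapting the list decoding argument of Zyablov and Pinsker [11].

**Lemma 1.** Let $|\Omega|\le2^\Lambda$ and $\Lambda'>\Lambda$. Let $f_\rho:\Omega\to\mathbb R$ depend affinely on $\rho\in[1-\eta,1+\eta]^{K-1}$ and be at most $F$-to-one for each $\rho$. Let $s\in\mathbb R^n$ be standard Gaussian. There is a constant $C$ such that the following holds with probability tending to 1 as $n\to\infty$. We have $\|s\|_1\le n$, and for every $\rho$, every interval of length $2^{-n\Lambda'}$ contains $\sum_is_if_\rho(w_i)$ for at most $CF^n$ words $w\in\Omega^n$.

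*Proof.* Choose an integer $m$ with $m(\Lambda'-\Lambda)>K\Lambda'$. By compactness there is $\kappa>0$ such that, for every $\rho$, an interval of length $4m\kappa$ contains the images of at most $F$ letters.

Fix $\rho$ and map words to $\mathbb R^n$ coordinatewise. Call an $(m+1)$-tuple of words *spread* if each image after the first is at distance at least $\kappa$ from the affine hull of the earlier images.

We claim that a set containing no spread tuple has at most $|\Omega|^mF^n$ words. By greedy selection, its images lie within $\kappa$ of an affine subspace of dimension $r<m$. Choose $r$ coordinates giving a minor of largest absolute value in a basis matrix of its direction space. By Cramer's rule, every coordinate on that space is a combination of the chosen ones with coefficients in $[-1,1]$. If two words of the set agree in the chosen positions, their images therefore differ by at most $2(r+1)\kappa\le2m\kappa$ in every coordinate. So each of the $|\Omega|^r$ patterns in those positions occurs in at most $F^n$ words, which proves the claim.

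Let $\delta=2^{-n\Lambda'}$. For a spread tuple with images $g_0,\dots,g_m$, each $\langle s,g_i-g_0\rangle$, $i\ge1$, has standard deviation at least $\kappa$ given the preceding ones. Hence all of them lie in $[-3\delta,3\delta]$ with probability at most $(3\delta/\kappa)^m$.

The event $\|s\|_1\le n$ has probability tending to 1. On this event, a fixed grid of $O((n/\delta)^{K-1})$ values of $\rho$ approximates every weighted sum to within $\delta$. A union bound over grid points and spread tuples gives failure probability
$$O\big(n^{K-1}2^{n[(K-1)\Lambda'+(m+1)\Lambda-m\Lambda']}\big)\to0 .$$
The lemma follows with $C=|\Omega|^m$. ∎

Fix $\Lambda'>\Lambda$. Apply Lemma 1 to the maps in (S), noting that $(v_j)_{j\neq\ell}$ only translates them. Apply it also to the identity map on each set of values in (D). For each large $n$, fix one $s$ that works in all these applications.

Each active user draws $2^{N(n\log|\mathcal V_k|-c)}$ independent uniform codewords from $(\mathcal V_k^n)^N$. It splits them into bins of size $2^{NE}$, one bin per message. The numbers $c$ and $E$ are chosen below.

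### B. Encoding

Transmitter $k$ selects a uniform codeword from the bin of its message. It draws independent uniform letters $u_{k,i}(t)\in\mathcal U_k$ and sends
$$x_k(t)=2^{n\Lambda'}\sum_{i=1}^ns_i\big(v_{k,i}(t)+u_{k,i}(t)\big).$$
Since $|x_k(t)|=O(n2^{n\Lambda'})$, the power constraint can be met with $n\Lambda'=\frac12\log P-o(\log P)$.

### C. Decoding

Consider one channel use at the reported gains, with uniform letters. The integer part of the noiseless output has bounded entropy given the noisy output. By Lemma 1 and (D), this integer part leaves at most $C$ candidates for the message symbol $V_\ell\in\mathcal V_\ell^n$. Thus $H(V_\ell\mid Y_\ell)<c$ for a constant $c$ independent of $P$.

Averaged over the codebooks, the interference is i.i.d. The channel coding theorem now shows that the expected error probability vanishes.

### D. Analysis of Security

We use doubly exponential concentration, as in [7], [12]. We apply it pointwise to the output density, which lets us cover adaptive deviations.

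Fix a receiver $\ell$ to which (S) applies, a sequence of factors $\boldsymbol\rho$, and the codewords of the other users. Let $g(\mathbf y,\boldsymbol\rho)$ be the output density, averaged over the jamming letters and the codebook of user $\ell$.

If the codeword of user $\ell$ were uniform on $(\mathcal V_\ell^n)^N$, Lemma 1 and (S) would bound this density by $\mu^N$, with $\mu=C'2^{n(\gamma-\Lambda)}$ for a constant $C'$. With probability at least $1-2^{O(N)}/(2^N)!$, no word occurs more than $2^N$ times in the codebook. Fix such a codebook for user $\ell$. Then
$$g\le(2^{c+1}\mu)^N. \tag{4}$$

Under every deviation, the output lies with probability $1-2^{-\Omega(N)}$ in a fixed ball $\mathcal B$ of volume at most $(c'\sqrt P)^N$. Set
$$\tau=(2c'\sqrt P)^{-N},\qquad E=1+2\log(2^{c+2}c'\mu\sqrt P).$$
Average $g$ over the codewords in one bin of an active user $k\ne\ell$. By (4) and Hoeffding's inequality, this average differs from its mean by more than $\tau$ with probability at most $2\exp(-2^{N+1})$. The mean does not depend on the bin.

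For fixed $P$, the partial derivatives of $g$ are bounded independently of $N$. Hence a grid of $2^{O(N^2)}$ points $(\mathbf y,\boldsymbol\rho)$ approximates $g$ to within $\tau$ for $\mathbf y\in\mathcal B$. Take a union bound over this grid, the bins, and all possible words of the remaining users. With probability tending to 1, changing one unintended message changes the output density by at most $4\tau$, for all $\mathbf y\in\mathcal B$ and all $\boldsymbol\rho$. Fix reliable codebooks with this property at every receiver.

Given $\omega$, an adaptive deviation specifies a function $\boldsymbol\rho(\mathbf y)$. By the chain rule for densities, its output density is $g(\mathbf y,\boldsymbol\rho(\mathbf y))$. So the output laws for any two tuples of unintended messages are within total variation distance
$$4K\tau\,\mathrm{vol}(\mathcal B)+2^{-\Omega(N)}=2^{-\Omega(N)}.$$
There are $2^{O(N)}$ message tuples. Continuity of conditional entropy therefore gives (1), even without the factor $1/N$.

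Finally, $E=2n(\gamma+\Lambda'-\Lambda)+o(n)$ and $R_k=n\log|\mathcal V_k|-c-E$. Letting $P\to\infty$ and then $\Lambda'\downarrow\Lambda$ proves Proposition 1. ∎

### E. Choice of alphabets

For two users, write $A=h_{11}(v_1+u_1)$ and $B=h_{21}(v_2+u_2)$. Up to nonzero constants, receiver 1 sees $A+\rho B$ and receiver 2 sees $\rho A+\lambda B$. Below, the digits $m_j$ carry messages and the digits $r_j$ jam.

*Proof of Theorem 1(b).* Choose a real $\xi\notin\mathbb Q(\lambda)$ and use the alignment of [2], with digits in $[Q]$:
$$A=\lambda m_1+\xi r_1,\qquad B=\xi m_2+r_2 .$$
At $\rho=1$ the outputs are
$$\lambda m_1+r_2+\xi(r_1+m_2)\quad\text{and}\quad\xi\lambda m_2+\xi r_1+\lambda(m_1+r_2).$$
The numbers $1,\lambda,\xi,\xi\lambda$ are rationally independent, so (D) holds with $\Lambda=\log(2Q^3)$. The maps in (S) are injective at $\rho=1$. Their domains are finite, so they remain injective for small $\eta$, and we may take $\gamma=1$. As $Q\to\infty$, the bound (3) tends to $2/3$. The matching upper bound is part (a). ∎

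*Achievability in Theorem 3.* Use the blind alignment of [5]: $A=r_1+2Qm_1$ and $B=r_2$. The same argument applies with $\Lambda=\log(2Q^2)$ and $\gamma=1$, and (3) tends to $1/2$. Since $W_2$ is constant, being informed is of no use. ∎

In the first design, the sum $r_1+m_2$ wastes one bit on a carry. Injectivity throughout the interval forces $Q=O(q)$, so (3) falls short of $2/3$ by at least a constant times $1/\log q$. The next design absorbs each carry in a jamming digit that is needed anyway. Its security rests on the following lemma.

**Lemma 2.** Let $\lambda$ be transcendental and $q\ge32$. Let $\theta\ne0$ be real and not a fraction with denominator less than $q$. Let $\alpha_0<\beta_0<\alpha_1<\beta_1<\cdots$ be primes in $(q/2,q]$, and let the positive integers $M_i$ satisfy $M_{i+1}=\alpha_i\beta_iM_i$. Consider the integer solutions with $y\ne0$ of
$$\sum_i\lambda^iM_ix_i=\theta\sum_i\lambda^iM_iy_i,\qquad |x_i|<\alpha_i\beta_i,\quad|y_i|<\alpha_i. \tag{5}$$
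Their *leading index* $\min\{i:y_i\ne0\}$ takes at most two values.

*Proof.* If a solution exists, then $\theta\in\mathbb Q(\lambda)$. Treat $\lambda$ as an indeterminate and expand $\theta=\theta_0\lambda^e+\cdots$ in increasing powers, with $\theta_0\ne0$. A solution with leading index $i$ gives
$$\theta_0=\frac{M_{i+e}\,x_{i+e}}{M_i\,y_i}. \tag{6}$$

*Case $e>0$.* Suppose $i<j$ are leading indices. The primes $\alpha_{j+e-1}$ and $\beta_{j+e-1}$ divide $M_{j+e}/M_j$ and exceed $|y_j|$. So both divide the reduced numerator of $\theta_0$. Neither divides $M_{i+e}/M_i$, so their product divides $x_{i+e}$. This contradicts
$$0<|x_{i+e}|<\alpha_{i+e}\beta_{i+e}\le\alpha_{j+e-1}\beta_{j+e-1}.$$

*Case $e<0$.* Again suppose $i<j$ are leading indices. The product $\alpha_{j-1}\beta_{j-1}$ divides $M_j/M_{j+e}$ and exceeds $|x_{j+e}|$. So the reduced denominator of $\theta_0$ has a prime factor that is at least $\alpha_{j-1}\ge\alpha_i$. But (6) at index $i$ shows that all its prime factors are less than $\alpha_i$.

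*Case $e=0$.* By (6), $\theta_0=a/b$ with $|a|<q^2$ and $0<b<q$. Hence $\theta\ne\theta_0$, and $\theta-\theta_0=\theta_1\lambda^f+\cdots$ with $f\ge1$ and $\theta_1\ne0$. For a solution with leading index $i$, comparing coefficients of $\lambda^{i+f}$ gives
$$b\theta_1=\frac{M_{i+f}\,w_i}{M_i\,y_i},\qquad w_i=bx_{i+f}-ay_{i+f},\qquad 0<|w_i|<2q^3 .$$
As in the first case, every leading index $j>i$ makes $\alpha_{j+f-1}\beta_{j+f-1}$ divide $w_i$. Two such indices would give $|w_i|>(q/2)^4\ge2q^3$, which is impossible. ∎

*Achievability in Theorem 1(c).* Let $\pi_0<\dots<\pi_{2k+1}$ be the primes in $(q/2,q]$, omitting one if their number is odd. Put $G_j=\pi_0\cdots\pi_{j-1}$, with $G_0=1$. For digits $m_j,r_j\in[\pi_j]$, define
$$C_j=G_jm_j+G_{j+1}r_{j+1},\qquad A=\sum_{i=0}^{k-1}\lambda^iC_{2i},\qquad B=\sum_{i=0}^{k-1}\lambda^iC_{2i+1}.$$
Let $\Sigma=\frac12\sum_j\log\pi_j$, which is $\Theta(q)$ by the prime number theorem. Each of the four alphabets has logarithmic size $\Sigma+O(\log q)$. Thus $\log|\Omega_\ell|=3\Sigma+O(\log q)$.

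At $\rho=1$, each output determines its coefficients as a polynomial in $\lambda$. Receiver 1 obtains $C_j+C_{j+1}$ for even $j$. Receiver 2 obtains these sums for odd $j$, together with $C_0$ and $C_{2k-1}$. Now
$$(C_j+C_{j+1})/G_j=m_j+\pi_j\big(r_{j+1}+m_{j+1}+\pi_{j+1}r_{j+2}\big).$$
This integer determines $m_j$ and takes at most $\pi_j\pi_{j+1}(\pi_{j+2}+1)$ values. Since $\prod_j(1+1/\pi_j)=O(1)$, both (D) and $|\Omega_\ell|\le2^\Lambda$ hold with $\Lambda=3\Sigma+O(\log q)$.

Next suppose that two points of $\Omega_\ell$ have the same output at some $\rho$. Write $\bar m_j,\bar r_j$ for the differences of their digits, with absent digits equal to zero. Then (5) holds with $\theta=-\rho/\lambda$ and, for $j=2i+\ell-1$,
$$\alpha_i=\pi_j,\quad\beta_i=\pi_{j+1},\quad M_i=G_j,\quad x_i=\bar m_j+\pi_j\bar r_{j+1},\quad y_i=\bar r_j .$$
Lemma 2 applies by the definition of $q$. If $y_i=0$ at the possible leading indices, of which there are at most two, then $y=0$. It follows that $x=0$, and the two points coincide.

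Thus the output and at most two digits determine the point, so the map is at most $q^2$-to-one. Hence (S) holds with $\gamma=O(\log q)$, and (3) gives
$$d(\eta)\ge\frac{2\Sigma-O(\log q)}{3\Sigma+O(\log q)}=\frac23-O\Big(\frac{\log q}{q}\Big).\qquad∎$$

## V. Converse

### A. Consequences of reliability and secrecy

We first repeat the converse argument of [2], keeping track of its slack. Fix codes achieving $(R_1,R_2)$ in the ordinary model. Write $X\lesssim Y$ if $X\le Y+cN$ for large $N$, with $c$ depending only on the gains. Put
$$\mathbf a=\lfloor h_{11}\mathbf x_1\rfloor,\qquad\mathbf b=\lfloor h_{21}\mathbf x_2\rfloor,\qquad\mathbf b_\lambda=\lfloor\lambda h_{21}\mathbf x_2\rfloor .$$

We use the standard maximum entropy bound: an integer vector that can be estimated from an observation with mean square error $N\sigma^2$ has conditional entropy at most $N\log(1+\sigma)+O(N)$. We also have $h(\mathbf y_1-\mathbf a-\mathbf b)-h(\mathbf z_1)\lesssim0$. So $\mathbf y_1$ and $\mathbf a+\mathbf b$ are interchangeable, up to $cN$, in mutual informations with the messages. The same holds for $\mathbf y_2$ and $\mathbf a+\mathbf b_\lambda$. Likewise, $H(\mathbf b\mid\mathbf b_\lambda)\lesssim0$ and $H(\mathbf b_\lambda\mid\mathbf b)\lesssim0$.

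Define the nonnegative quantities
$$\epsilon_1=H(\mathbf a+\mathbf b\mid W_1)-H(\mathbf b),\qquad\epsilon_2=H(\mathbf a+\mathbf b_\lambda\mid W_2)-H(\mathbf a).$$
Reliability of $W_1$, reliability of $W_2$, and secrecy of $W_2$ give, respectively,
$$NR_1+\epsilon_1+H(\mathbf b)\lesssim H(\mathbf a+\mathbf b)\lesssim\tfrac N2\log P, \tag{7}$$
$$NR_2+H(\mathbf b\mid W_2)\lesssim H(\mathbf b), \tag{8}$$
$$H(\mathbf b)+\epsilon_1\lesssim H(\mathbf a+\mathbf b\mid W_1,W_2)\le H(\mathbf a\mid W_1)+H(\mathbf b\mid W_2). \tag{9}$$
In (9) we used $I(W_2;\mathbf y_1\mid W_1)\le I(W_2;\mathbf y_1)+H(W_1\mid\mathbf y_1)=o(N)$.

Each inequality has a mirror image with the users exchanged. The mirror images of (8) and (9) give $NR_1+\epsilon_2\lesssim H(\mathbf b\mid W_2)$. Combining this with (7) and (8),
$$N(2R_1+R_2)+\epsilon_1+\epsilon_2\lesssim\tfrac N2\log P .$$
This inequality and its mirror image yield $\Delta\ge-c$ and
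$$\epsilon_1+\epsilon_2\lesssim\tfrac32N\Delta,\qquad R_1\ge\tfrac16\log P-2\Delta-c. \tag{10}$$

### B. The attack

For independent finitely supported integer vectors, we use the Kaimanovich–Vershik inequality and the entropic Ruzsa triangle inequality (see [13]):
$$H(X+Y+Z)-H(X+Y)\le H(Y+Z)-H(Y), \tag{11}$$
$$H(X-Z)+H(Y)\le H(X-Y)+H(Y-Z). \tag{12}$$
The next lemma is a known entropy form of Bukh's bound on sums of dilates [14]; see [9], [15]. We include the proof for completeness.

**Lemma 3.** Let $X,S,S'$ be independent, with $S'$ a copy of $S$, and put $\sigma=H(S+S')-H(S)$. For integers $p\ne0$ and $q\ge1$,
$$|H(X+pS)-H(X+qS)|\le(5+10\log|pq|)\,\sigma .$$

*Proof.* Let $f(m)=H(S'-mS)-H(S)$ for $m\neq0$. By (12), $f(mm')\le f(m)+f(m')$. Since $f(-1)=\sigma$, we get $f(1)\le2\sigma$.

Take a third independent copy $S''$. Each of the pairs $(S,S')$ and $(S'-S''-mS,\;S''-S)$ determines $S'-(m+1)S$, and together they determine all three copies. Submodularity and (11) give $f(m+1)\le f(m)+2f(1)$. Hence $f(2)\le6\sigma$, and binary expansion gives $f(m)\le(2+10\log m)\sigma$ for $m\ge1$.

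Two more applications of (12) bound the required difference by $H(pS-qS')-H(S)\le f(p)+f(q)$. A negative $p$ costs at most one further $\sigma$. ∎

*Proof of Theorem 2.* For a message pair $(w_1,w_2)$, let $\mathbf a^*$ have the law of $\mathbf a$ given $W_1=w_1$. Let $\mathbf b^*$ have the law of $\mathbf b_\lambda$ given $W_2=w_2$. Let $S_1$ and $S_2$ be sums of $k$ independent copies of $\mathbf a^*$ and $\mathbf b^*$, respectively. These vectors are taken independent of each other and of $(\mathbf a,\mathbf b)$. Entropies involving them are averaged over $(w_1,w_2)$.

The power constraint gives $H(S_1)+H(S_2)\lesssim N(\log P+2\log k)$. Let $\sigma_1,\sigma_2$ be the increases in these two entropies when $k$ is doubled. By telescoping, some $k\in\{1,2,4,\dots,2^{J-1}\}$ has $\sigma_1+\sigma_2\lesssim N(\log P)/J$. Fix this $k$ and put $D_i=(5+10\log|pq|)\sigma_i$. Since $0<|p|\le2q/|\lambda|$,
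$$D_1+D_2\le N(20\log q+c)\Big(\frac{\log P}J+c\Big). \tag{13}$$

By (11), adding an independent copy of $\mathbf a^*$ to a sum containing $\mathbf b$ raises its entropy by at most $\epsilon_1$. Adding a copy of $\mathbf b^*$ to a sum containing $\mathbf a$ raises it by at most $\epsilon_2$. Both statements survive multiplying the two vectors by a common nonzero integer. With Lemma 3, we obtain
$$H(p\mathbf a+q\mathbf b\mid W_1)\le H(pS_1+q\mathbf b)\le H(S_1+\mathbf b)+D_1\le H(\mathbf b)+k\epsilon_1+D_1. \tag{14}$$
In the other direction,
$$\begin{aligned}
H(p\mathbf a+q\mathbf b)+\epsilon_1+k\epsilon_2&\ge H\big(p(\mathbf a+S_2)+q(\mathbf b+\mathbf a^*)\big)\\
&\ge H\big(pS_2+q(\mathbf b+\mathbf a^*)\big)\\
&\ge H(S_2+\mathbf b+\mathbf a^*)-D_2\\
&\ge H(\mathbf b^*+\mathbf b+\mathbf a^*)-D_2\\
&\overset{(a)}{\gtrsim}H(\mathbf b^*+\mathbf b+\mathbf a)-D_2\\
&\ge H(\mathbf a+\mathbf b)-D_2 .
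\end{aligned}$$
In (a), the two entropies differ by $I(W_1;\mathbf a+\mathbf b_\lambda+\mathbf b'\mid W_2)$, where $\mathbf b'$ is an independent copy of $\mathbf b$. This is $\lesssim0$ by data processing and ordinary secrecy.

Subtracting (14) and using (7),
$$I(W_1;p\mathbf a+q\mathbf b)\gtrsim NR_1-k(\epsilon_1+\epsilon_2)-D_1-D_2 .$$
Finally,
$$\tilde{\mathbf y}_2=\frac{h_{22}}{qh_{21}}\,(p\,h_{11}\mathbf x_1+q\,h_{21}\mathbf x_2)+\mathbf z_2,$$
so $H(p\mathbf a+q\mathbf b\mid\tilde{\mathbf y}_2)\lesssim N\log q$. Now (10) and (13) give (2), after enlarging $c$. ∎

*Converse in Theorem 1.* For $\eta$-achievable rates, the left side of (2) is zero. Put $\delta=\frac23-d(\eta)$, which is nonnegative because $\Delta\ge-c$. Divide (2) by $\frac12\log P$, use (10), and let $P\to\infty$ along a sequence attaining $d(\eta)$. This gives
$$\frac13\le(2^J+2)\delta+\frac{40\log q+2c}{J}.$$
A large $J$ shows that $\delta>0$, which is part (a). For large $q$, the choice $J=\lceil125\log q\rceil$ makes the last term at most $0.33$. Hence $\delta\ge c_1q^{-125}$. ∎

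### C. Informed receivers

*Converse in Theorem 3.* Adding (7), (8) and their mirror images gives
$$2N(R_1+R_2)\lesssim\tfrac N2\log P+H(\mathbf a+\mathbf b)-H(\mathbf a\mid W_1)-H(\mathbf b\mid W_2). \tag{15}$$
Let receiver 2 choose the factors $\rho(t)$ i.i.d. uniform on $[1-\eta,1+\eta]$, and put $e(t)=\lfloor\rho(t)a(t)+\lambda b(t)\rfloor$. Then $H(\mathbf e\mid\tilde{\mathbf y}_2,\boldsymbol\rho)\lesssim0$. Secrecy against the informed receiver therefore gives
$$H(\mathbf e\mid W_2,\boldsymbol\rho)\lesssim H(\mathbf e\mid W_1,W_2,\boldsymbol\rho)\le H(\mathbf a\mid W_1)+H(\mathbf b\mid W_2).$$
Secrecy at receiver 1 gives $H(\mathbf a+\mathbf b)\lesssim H(\mathbf a+\mathbf b\mid W_2)$. By (15), it remains to show that
$$H(\mathbf a+\mathbf b\mid W_2)\le H(\mathbf e\mid W_2,\boldsymbol\rho)+O(N\log\log P), \tag{16}$$
where constants may now depend on $\eta$.

We use the aligned images argument of Davoodi and Jafar [16], which was applied to secrecy in [6]. Fix $W_2$ and let $\mathbf s=\mathbf a+\mathbf b$. Represent $\mathbf a$ as a function of $\mathbf s$ and an independent random variable, and condition on that variable. This preserves $H(\mathbf s)$ and, on average, does not increase $H(\mathbf e\mid\boldsymbol\rho)$. Now $\mathbf e$ is a function of $(\mathbf s,\boldsymbol\rho)$.

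Two values $\mathbf s,\mathbf s'$ give the same $e(t)$ only if their coordinate differences satisfy $|\rho(t)\bar a+\lambda\bar b|<1$. This has probability at most $\min\{1,1/(\eta|\bar a|)\}$, and it is possible only if $|\bar a+\bar b|=O(1+|\bar a|)$. So its probability is at most $c/(1+|s(t)-s'(t)|)$, independently over $t$.

Let $\nu(\mathbf s)=2^{-\|\mathbf s\|^2/P}$, and let $\mathcal A$ be the set of values giving the same $\mathbf e$ as $\mathbf s$. The inequalities of Gibbs and Jensen give
$$H(\mathbf s\mid\mathbf e,\boldsymbol\rho)\le\mathbb E\log\frac{\nu(\mathcal A)}{\nu(\mathbf s)}\le O(N)+N\log\sup_{x\in\mathbb Z}\sum_{x'\in\mathbb Z}\frac{c\,2^{-x'^2/P}}{1+|x-x'|}.$$
The terms with $|x-x'|\le\sqrt P$ sum to $O(\log P)$, and the others to $O(1)$. Since $H(\mathbf s)=H(\mathbf e\mid\boldsymbol\rho)+H(\mathbf s\mid\mathbf e,\boldsymbol\rho)$, this proves (16). ∎

## VI. The General Case: $K>2$ Users

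We return to the $K$-user model described at the start of Section IV.

**Theorem 4.** For almost all gains of the $K$-user channel,
$$\lim_{\eta\to0}d(\eta)=\frac{K(K-1)}{2K-1}.$$

*Proof.* The upper bound holds already without deviations [3]. For achievability we insert an alignment of the type used in [3] into Proposition 1.

Assume that the gains are algebraically independent, and choose $\xi_1,\dots,\xi_K$ algebraically independent over them. Let $\mathcal T_j(m)$ consist of $\xi_j$ times the monomials in $h_{jj}$ and all the cross gains, with exponents in $[m]$. It has $m^D$ elements, where $D=K(K-1)+1$. Let $\mathcal U_k$ consist of the linear combinations of $\mathcal T_k(m)$ with coefficients in $[Q]$. Define $\mathcal V_k$ in the same way from $\bigcup_{j\ne k}\mathcal T_j(m)$.

In $\phi_{\ell,1}$, the desired message uses the monomials $h_{\ell\ell}\mathcal T_j(m)$, $j\ne\ell$. All other terms use the disjoint set $\bigcup_j\mathcal T_j(m+1)$, with coefficients in $[KQ]$. So (D) holds with
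$$\Lambda=(K-1)m^D\log Q+K(m+1)^D\log(KQ).$$

Once all messages are subtracted, the terms containing $\xi_j$ determine $u_j$. The map in (S) is therefore injective at $\rho=1$, and hence for all sufficiently small $\eta$. We may take $\gamma=\Lambda-(2K-1)m^D\log Q$. As $m,Q\to\infty$, we have $\gamma/\Lambda\to0$, and (3) tends to $K(K-1)/(2K-1)$. ∎

## VII. Conclusion

A receiver that can alter its cross gain, however slightly, can break every two-user scheme with sum s.d.o.f. $2/3$. For almost all gains, a sacrifice polynomial in the tolerance restores secrecy against all small adaptive deviations, provided the receiver does not already know its own message. We have not determined the exponent of this loss, which lies between $1/2$ and $63$. Our converse for informed receivers uses a time-varying deviation, and we do not know whether constant deviations also force the value $1/2$.

## References

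[1] P. Babaheidarian, S. Salimi and P. Papadimitratos, "Security in the Gaussian interference channel: Weak and moderately weak interference regimes," arXiv:1604.07386.

[2] J. Xie and S. Ulukus, "Secure degrees of freedom of one-hop wireless networks," arXiv:1209.5370.

[3] J. Xie and S. Ulukus, "Secure degrees of freedom of K-user Gaussian interference channels: A unified view," arXiv:1305.7214.

[4] J. Chen, "Secure communication over interference channel: To jam or not to jam?" arXiv:1810.13256.

[5] J. Xie and S. Ulukus, "Secure degrees of freedom of the Gaussian wiretap channel with helpers and no eavesdropper CSI: Blind cooperative jamming," arXiv:1302.6570.

[6] P. Mukherjee, J. Xie and S. Ulukus, "Secure degrees of freedom of one-hop wireless networks with no eavesdropper CSIT," arXiv:1506.06114.

[7] X. He and A. Yener, "MIMO wiretap channels with arbitrarily varying eavesdropper channel states," arXiv:1007.4801.

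[8] R. Etkin and E. Ordentlich, "On the degrees-of-freedom of the K-user Gaussian interference channel," arXiv:0901.1695.

[9] Y. Wu, S. Shamai and S. Verdú, "Information dimension and the degrees of freedom of the interference channel," *IEEE Trans. Inf. Theory*, 2015.

[10] D. Stotz and H. Bölcskei, "Characterizing degrees of freedom through additive combinatorics," arXiv:1506.01866.

[11] V. V. Zyablov and M. S. Pinsker, "List concatenated decoding," *Probl. Inf. Transm.*, 1981.

[12] Z. Goldfeld, P. Cuff and H. H. Permuter, "Arbitrarily varying wiretap channels with type constrained states," *IEEE Trans. Inf. Theory*, 2016.

[13] T. Tao, "Sumset and inverse sumset theory for Shannon entropy," arXiv:0906.4387.

[14] B. Bukh, "Sums of dilates," arXiv:0711.1610.

[15] W. T. Gowers, B. Green, F. Manners and T. Tao, "Marton's conjecture in abelian groups with bounded torsion," preprint, 2024.

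[16] A. G. Davoodi and S. A. Jafar, "Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT," *IEEE Trans. Inf. Theory*, 2016.
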